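# Nearest neighbor estimates of Kaniadakis entropy: bounded variation of the bias without smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We strengthen the asymptotic unbiasedness and the consistency of the $k^{th}$ nearest neighbor estimator of Kaniadakis entropy, for fixed $k$ and parameter $0\le\alpha<1$. We prove that the bias tends to zero and has finite total variation as a function of the sample size. For $\alpha>0$ we assume only $\int f^{1+\alpha}<\infty$ and an integral condition on the tail. For $\alpha=0$, the Shannon case, we assume finite entropy and a finite logarithmic moment. If the conditions hold for some parameter in $(\alpha,1)$, the sequence of estimates itself has finite $\rho$-variation almost surely for every $\rho>1$, while its expected $1$-variation is infinite. No smoothness of the density is used.

**Keywords:** *Kaniadakis entropy, nearest neighbor, bias, total variation, variational inequality.*

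## 1 INTRODUCTION

The distance from an observation to its $k^{th}$ nearest neighbor measures how sparse the sample is around it. Averaging a function of these distances gives a simple estimator of entropy. Kozachenko and Leonenko [11] introduced such an estimator for Shannon entropy in 1987, and Singh et al. [17] treated any fixed $k$ in 2003. In 2008, Leonenko, Pronzato and Savani [12] extended the construction to Rényi and Tsallis entropies.

In 2011, Penrose and Yukich [15] proved $L^1$ and $L^2$ convergence of the underlying power sums under boundedness and moment assumptions. They also showed that finite entropy does not ensure convergence of the means. For Shannon entropy, Bulinski and Dimitrov [5] gave conditions in terms of maximal functions, and Berrett, Samworth and Yuan [3] expanded the bias for smooth densities. Devroye and Györfi [8] proved that, for $k=1$ and finite entropy, $L^1$ consistency is equivalent to a finite logarithmic moment.

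In 2022, Dănilă-Cernat [7] proposed nearest neighbor estimators of Kaniadakis entropy [10], with asymptotic unbiasedness and vanishing variance as the main statements. The correction used there contains an unknown expectation, so we use a normalization of the kind in [12]. Çadırcı and Zografos [6] did likewise in 2026, in a study of bounded, twice differentiable densities.

Let $X,X_1,X_2,\dots$ be independent vectors in $\mathbb R^d$ with density $f$ and law $\mu$, and put $\tau(r)=P(|X|>r)$. The Kaniadakis entropy is
$$HK_\alpha(f)=-\int f\ln^K_\alpha f,\qquad \ln^K_\alpha y=\frac{y^\alpha-y^{-\alpha}}{2\alpha},\qquad \ln_0^K=\ln .$$
It is even in $\alpha$, so we take $0\le\alpha<1$. Define
$$M_\beta=\begin{cases}\int f^{1-\beta},&\beta<0,\\[2pt] 1+\int f\ln^+f+E\ln^+|X|,&\beta=0,\\[2pt] \int_0^\infty r^{d\beta-1}\tau(r)^{1-\beta}\,dr,&0<\beta<1,\end{cases}\qquad\quad \mathcal M_\alpha=M_\alpha+M_{-\alpha}.$$
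For $\beta>0$, any finite moment of order larger than $d\beta/(1-\beta)$ gives $M_\beta<\infty$. No tail condition appears in [7], but [15, Theorem 2.4] shows that one is needed.

Without smoothness, the results above give convergence of the bias but no quantitative control of it. For the estimator $\widehat{HK}^{(n)}_\alpha$ of Section 2 we prove the following.

- If $\mathcal M_\alpha<\infty$, the estimator is asymptotically unbiased and (Theorem 5.3)
$$\sum_{n\ge k+2}\Big|E\widehat{HK}^{(n)}_\alpha-E\widehat{HK}^{(n-1)}_\alpha\Big|\le C(d,k,\alpha)\,\mathcal M_\alpha .$$
For $\alpha=0$ the hypothesis is that of [8], and it is necessary when the entropy is finite.
- If $\mathcal M_{\alpha'}<\infty$ for some $\alpha'\in(\alpha,1)$, the sequence of estimates satisfies a $\rho$-variation inequality for every $\rho>1$, and not for $\rho=1$ (Theorem 6.2). It converges almost surely, and in $L^q$ if $1<q\le2$ and $q\alpha\le\alpha'$.

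For comparison, Theorems 2.2 and 2.3 of [15] give $L^q$ convergence, $q=1,2$, when $0<q\alpha<1$, $f$ is bounded, and a moment of order larger than $dq\alpha/(1-q\alpha)$ is finite. These assumptions imply ours. We know of no earlier variation bound of either kind.

Variation inequalities go back to Lépingle [13] for martingales, where $\rho>2$ is needed. From that theory we borrow the comparison with dyadic averages and the splitting into long and short variations; see [9]. Maximal functions and dyadic shells are used as in [5, 8, 15]. The new step is Proposition 4.2. It shows that changing the radius of the averaging ball has only a second order effect, which is bounded by Jensen gaps that telescope over the scales.

Section 2 constructs the estimator and Section 3 finds its asymptotic mean. Section 4 compares ball averages. Sections 5 and 6 prove the two theorems, and Section 7 discusses optimality.

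## 2 Construction of the estimator

Fix $k\ge1$, and let $n\ge k+1$ and $-k<\beta<1$. Constants $C,c>0$ depend only on $d$, $k$ and the exponents involved; any other dependence is shown by a subscript. Integrals with a density as a factor are taken over the set where it is positive.

Put $\ell_\beta(y)=(y^\beta-1)/\beta$, $\ell_0=\ln$, and $T_\beta=\int f\,\ell_\beta(1/f)$. This is the Tsallis entropy of order $1-\beta$, and $HK_\alpha(f)=\frac12(T_\alpha+T_{-\alpha})$.

Let $V_{i,n}$ be the volume of the ball centered at $X_i$ that reaches its $k^{th}$ nearest neighbor among the other points of $X_1,\dots,X_n$. With $\psi$ the digamma function, set
$$c_n=\frac{\Gamma(k)\Gamma(n+\beta)}{\Gamma(k+\beta)\Gamma(n)}\asymp n^\beta,\qquad \phi_{n,\beta}(v)=\frac{c_nv^\beta-1}{\beta},\qquad \phi_{n,0}(v)=\ln v+\psi(n)-\psi(k).$$
The estimators are
$$\widehat T^{(n)}_\beta=\frac1n\sum_{i=1}^n\phi_{n,\beta}(V_{i,n}),\qquad \widehat{HK}^{(n)}_\alpha=\tfrac12\big(\widehat T^{(n)}_\alpha+\widehat T^{(n)}_{-\alpha}\big).$$
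We write $m_n=E\widehat T^{(n)}_\beta$ and $H_n=E\widehat{HK}^{(n)}_\alpha$.

Let $B_v(x)$ be the ball of volume $v$ centered at $x$. Put $f_v(x)=\mu(B_v(x))/v$ and $f^*=\sup_vf_v$. For $0<t<1$ let $v(x,t)$ be the least $v$ with $\mu(B_v(x))=t$, and put $Y_t(x)=v(x,t)/t$. Then $Y_t\ge1/f^*$. By Lebesgue's differentiation theorem, $Y_t\to1/f$ holds $\mu$-a.e. as $t\to0$.

Given $X_1=x$, the volumes of the balls centered at $x$ through the other points are independent, with continuous distribution function $v\mapsto\mu(B_v(x))$. Hence, almost surely,
$$V_{1,n}=U_n\,Y_{U_n}(X_1),\qquad U_n\sim\mathrm{Beta}(k,n-k)\ \text{ independent of }X_1.\tag{1}$$
In particular, for every density,
$$nV_{1,n}\to G/f(X)\ \text{ in law},\qquad G\sim\mathrm{Gamma}(k,1)\ \text{ independent of }X.\tag{2}$$

## 3 The asymptotic mean of the estimator

**Proposition 3.1**

*We have $EV_{1,n}^\beta\le C_nM_\beta$ for $\beta\ne0$, and $E|\ln V_{1,n}|\le C_nM_0$.*

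**Proof**

By (1) and the definition of $V_{1,n}$,
$$U_n/f^*(X_1)\le V_{1,n}\le C\max_{j\le k+1}|X_j|^d .$$
The upper bound handles $\ln^+V_{1,n}$. It also handles $\beta>0$, since $E|X|^{d\beta}\le d\beta M_\beta$. The lower bound handles the remaining cases, because
$$\int f\,(f^*)^{-\beta}\le CM_\beta\quad(\beta<0),\qquad \int f\ln^+f^*\le C+2\int f\ln^+f.\tag{3}$$
The first inequality follows from $f\le f^*$ a.e. and the Hardy–Littlewood inequality in $L^{1-\beta}$. For the second, integrate $f\ln f^*\le2f\ln^+f+2\sqrt{f^*}$ over $\{f^*>1\}$ and use $|\{f^*>\lambda\}|\le C/\lambda$. ∎

**Proposition 3.2**

*If $M_\beta<\infty$, then $T_\beta$ is finite and $m_n\to T_\beta$.*

**Proof**

By (1), $m_n=E\Phi(\tilde U_n)$, where $\Phi(t)=\int\ell_\beta(Y_t)\,d\mu$ and $\tilde U_n\sim\mathrm{Beta}(k+\beta,n-k)$. We show that the functions $\ell_\beta(Y_t)$, $t\le1/2$, are uniformly $\mu$-integrable.

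Their negative parts are bounded if $\beta>0$, and dominated by means of (3) otherwise. Their positive parts are bounded if $\beta<0$.

Let $\beta\ge0$. Put $A_0=\{|x|\le1\}$ and $A_j=\{2^{j-1}<|x|\le2^j\}$ for $j\ge1$. For $x\in A_j$ and $t\le1/2$ we have $v(x,t)\le C_f2^{jd}$. If also $Y_t(x)>\lambda$, then $\lambda t\le C_f2^{jd}$ and $\mu(B_{\lambda t}(x))<t$. In that case, cover $A_j$ by at most $C_f2^{jd}/(\lambda t)$ cubes whose diameter is the radius of $B_{\lambda t}$. Every cube containing such a point $x$ has mass less than $t$. Therefore
$$\mu(Y_t>\lambda)\le\Pi(\lambda):=\sum_j\min\{\mu(A_j),\,C_f2^{jd}/\lambda\}.$$
If $\beta>0$, the integral $\int_1^\infty\Pi(\lambda)\lambda^{\beta-1}d\lambda$ is at most $C_f\sum_j2^{jd\beta}\mu(A_j)^{1-\beta}$. If $\beta=0$, splitting the $j^{th}$ term at $\lambda=2^{j(d+1)}$ bounds it by $C_f\sum_j(j\mu(A_j)+2^{-j})$. In each case the sum is finite, which proves uniform integrability.

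Thus $\Phi$ is bounded on $(0,1/2]$ and $\Phi(t)\to T_\beta$ as $t\to0$. Also $\tilde U_n\to0$ in probability. On $(1/2,1)$ the ratio of the densities of $\tilde U_n$ and $\tilde U_{k+1}$ tends to zero uniformly, and $E|\Phi(\tilde U_{k+1})|<\infty$ by Proposition 3.1. The result follows. ∎

## 4 The comparison of two ball averages

Let $Q^*=[0,1)^d$ and $Q=[\frac14,\frac34)^d$. A dyadic cube has *level* $l$ if its side is $2^{-l}$. For $h$ integrable on $Q^*$, let $h_l$ be obtained by averaging $h$ on each cube of level $l$.

**Proposition 4.1**

*Let $h\ge-1$ and $0<\gamma\le1/4$. Suppose that $\int_{Q^*}\min(h_l^2,|h_l|)\le2^{l/2}\gamma$ for all $l\ge1$. Then, for every ball $B\subset\overline{Q^*}$ and every $r\le1/8$,*
$$\Big|\int_Bh\Big|\le C\gamma^{1/2},\qquad \Big|\int_Q\int_{|y-x|\le r}h(x)h(y)\,dy\,dx\Big|\le C\gamma .$$

**Proof**

Choose $l_0\ge2$ with $2^{-l_0}\le\gamma<2^{1-l_0}$. Write $|h_l|=\xi_l+\zeta_l$, where $\xi_l=|h_l|\mathbf 1\{|h_l|\le1\}$. Then $\int\xi_l^2+\int\zeta_l\le2^{l/2}\gamma$.

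Among the cubes of levels $2,\dots,l_0$ contained in $B$ take the maximal ones, and let $\Omega_l$ be the union of those of level $l$. The rest of $B$ lies in the union $Z$ of the cubes of level $l_0$ that meet both $B$ and its complement. For $l>2$, the set $\Omega_l$ lies within $C2^{-l}$ of $\partial B$. So $|\Omega_l|\le C2^{-l}$ for all $l$, and likewise $|Z|\le C2^{-l_0}$. Using $|h|\le h+2$ on $Z$ and the Cauchy–Schwarz inequality for $\xi_l$,
$$\Big|\int_Bh\Big|\le\sum_{l=2}^{l_0}\int_{\Omega_l}|h_l|+\int_Z(3+\zeta_{l_0})\le C\sum_{l=2}^{l_0}\big(2^{-l/4}\gamma^{1/2}+2^{l/2}\gamma\big)+C2^{-l_0}\le C\gamma^{1/2}.$$

For the second bound, apply the same decomposition to $\{(x,y)\in Q\times Q^*:|x-y|\le r\}$, using only dyadic cubes of $\mathbb R^{2d}$ inside $Q\times Q^*$. Since $Q\times Q^*$ is a union of cubes of level 2, for $l>2$ we have $\big||x-y|-r\big|\le C2^{-l}$ on $\Omega_l$. Hence all $x$-sections and $y$-sections of $\Omega_l$ have measure at most $C2^{-l}$; for $l=2$ this is trivial. Those of $Z$ have measure at most $C2^{-l_0}$.

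From $2\xi_l(x)\xi_l(y)\le\xi_l(x)^2+\xi_l(y)^2$ and $\xi_l\le1$ we get
$$\Big|\int_{\Omega_l}h\otimes h\Big|=\Big|\int_{\Omega_l}h_l\otimes h_l\Big|\le C2^{-l}\Big(\int\xi_l^2+\int\zeta_l\Big)+\Big(\int\zeta_l\Big)^2\le C2^{-l/2}\gamma+2^l\gamma^2 .$$
Similarly,
$$\int_Z|h|\otimes|h|\le\int_Z(3+\zeta_{l_0})\otimes(3+\zeta_{l_0})\le C2^{-l_0}+2^{l_0}\gamma^2 .$$
The sum of these bounds is at most $C\gamma$. ∎

Let $\kappa_r$ be the uniform density on the ball of radius $r$ about the origin. Let $g^{[s]}(z)$ be the mean of $g$ on $z+[0,s)^d$. Define the convex function $\chi$ and the functional $J_s$ by
$$\chi(y)=\begin{cases}-\operatorname{sgn}(\beta)\,y^{1-\beta},&\beta\ne0,\\ y\ln y,&\beta=0,\end{cases}\qquad J_s(g)=\int\chi(g^{[s]}).$$
Jensen's inequality gives $J_{s/2}(g)\ge J_s(g)$.

**Proposition 4.2**

*Let $\Psi\in C^2(0,\infty)$ satisfy $|\Psi'(y)|\le y^{-\beta-1}$ and $|\Psi''(y)|\le y^{-\beta-2}$. Let $r/2\le r'\le r$ and $s=8r$. Let $g\ge0$ be integrable, with $\chi(g^{[2^{-l}s]})$ integrable for all $l\ge0$. Then*
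$$\Big|\int g\,\big[\Psi(g*\kappa_r)-\Psi(g*\kappa_{r'})\big]\Big|\le C\sum_{l\ge1}2^{-l/2}\big(J_{2^{-l}s}(g)-J_s(g)\big).$$

**Proof**

After a dilation, $s=1$. Put $u=g*\kappa_r$, $w=g*\kappa_{r'}$ and $\Theta(y)=\int_0^yt\Psi'(t)\,dt$, so that $|\Theta(y)|\le Cy^{1-\beta}$. Define
$$e=g\,[\Psi(u)-\Psi(w)]-[\Theta(u)-\kappa_{r'}*\Theta(u)]+[\Theta(w)-\kappa_r*\Theta(w)].$$
The two added brackets will cancel the first order term.

Let $G_l(z)\ge0$ be the Jensen gap on $z+Q^*$: the average of $\chi(\text{mean of }g\text{ on }z+P)$ over the cubes $P\subset Q^*$ of level $l$, minus $\chi(g^{[1]}(z))$. We claim that
$$\Big|\int_{z+Q}e\Big|\le C\sum_{l\ge1}2^{-l/2}G_l(z).\tag{4}$$

Take $z=0$. On $Q$, the function $e$ depends only on the restriction of $g$ to $Q^*$. Let $a=\int_{Q^*}g$; the case $a=0$ is trivial. Replacing $g$ by $g/a$ and $\Psi$ by $a^\beta\Psi(a\,\cdot)$ preserves the bounds on $\Psi$ and divides both sides of (4) by $a^{1-\beta}$. So assume $a=1$.

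*A crude bound.* Within distance $1/8$ of $Q$ we have $u,w\le C$, so the four terms containing $\Theta$ are bounded on $Q$. For $0<y\le C$ we have $|\Psi(y)-\Psi(1)|\le Cy^{-\beta'}$, where $\beta'=\max(\beta,\frac12)$. Split $Q$ into boundedly many cubes $P$ of diameter at most $1/16$. On $P$ we have $u,w\ge c\int_Pg$. Hence
$$\int_Qg\,|\Psi(u)-\Psi(w)|\le C\sum_P\Big(\int_Pg\Big)^{1-\beta'}\le C .$$

*The second order bound.* Put $h=g-1$ and $\gamma=\sup_{l\ge1}2^{-l/2}\int_{Q^*}\min(h_l^2,|h_l|)$. For $t\ge-1$ we have $\chi(1+t)-\chi(1)-\chi'(1)t\ge c\min(t^2,|t|)$. Since $\int_{Q^*} h_l=0$, it follows that $\gamma\le C\sum_l2^{-l/2}G_l(0)$. So it suffices to show $|\int_Qe|\le C\gamma$.

This is trivial if $\gamma=0$, and follows from the crude bound if $\gamma$ exceeds a fixed small constant. Otherwise Proposition 4.1 gives $|u-1|+|w-1|\le C\gamma^{1/2}\le1/2$ within distance $1/8$ of $Q$. Expand $\Psi$ and $\Theta$ at 1, and use $\Theta'(1)=\Psi'(1)$ and $\kappa_{r'}*u=\kappa_r*w$. On $Q$ this gives
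$$e=\Psi'(1)(g-1)(u-w)+O\big((1+g)\gamma\big)=\Psi'(1)\,h\,(h*\kappa_r-h*\kappa_{r'})+O\big((1+g)\gamma\big).$$
The second bound of Proposition 4.1 now proves (4).

Before normalization, the crude bound says that each of the five terms of $e$ has $L^1(z+Q)$ norm at most $C\,g^{[1]}(z)^{1-\beta}$. This is integrable in $z$. So all five terms are integrable on $\mathbb R^d$, and the two added brackets have integral zero. It remains to integrate (4) in $z$ and use $\int G_l=J_{2^{-l}}(g)-J_1(g)$. ∎

## 5 The total variation of the mean

For $p>0$ put
$$S_n(p)=P(U_n>p),\qquad W_n(p)=c_np^\beta\big(S_n(p)-\mathbf 1_{\beta<0}\big),\qquad D=p\frac{d}{dp}.$$
Let $\omega(p)=(1-p)_+$ if $\beta\ge0$, and $\omega(p)=1$ if $\beta<0$.

**Proposition 5.1**

*For $1\le a\le2$ we have $|W_n(ap)|\le C|W_n(p)|$. For $n\ge k+5$, the function $W_n$ belongs to $C^3(0,\infty)$ and*
$$W_n-W_{n-1}=\frac{DW_n}{n-1+\beta}.\tag{5}$$
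*Moreover,*
$$\sum_{n\ge k+5}\frac1n\Big(|\beta W_n|+|DW_n|+|D^2W_n|+|D^3W_n|\Big)\le C\omega .\tag{6}$$

**Proof**

The density of $U_n$ is $p^{k-1}(1-p)^{n-k-1}/\mathrm B(k,n-k)$ on $(0,1)$. This gives the smoothness. It also gives $S_n(ap)\le S_n(p)$ and $1-S_n(ap)\le a^k(1-S_n(p))$, hence the first claim.

For $p<1$ we have $S_n(p)=P(\mathrm{Bin}(n-1,p)<k)$, so
$$S_n-S_{n-1}=-p\,P(\mathrm{Bin}(n-2,p)=k-1)=DS_n/(n-1).$$
The two ends vanish for $p\ge1$. Together with $c_n/c_{n-1}=(n-1+\beta)/(n-1)$, this gives (5).

For $n\ge k+5$ we have $(1-p)_+^{n-k-3}\le(1-p)_+e^{-np/(k+5)}$. The explicit formulas therefore yield, for $i=1,2,3$,
$$|D^iS_n|\le C(np)^ke^{-cnp}(1-p)_+,\qquad S_n\le Ce^{-cnp}(1-p)_+,\qquad 1-S_n\le\min\{1,(np)^k\}.$$
Since $c_n\le Cn^\beta$ and $\beta>-k$, the bracket in (6) is at most $C\omega(p)\min\{(np)^\delta,(np)^{-\delta}\}$ for some $\delta>0$. Summing with weights $1/n$ proves (6). ∎

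For a function $F$ on $(0,\infty)$, put $\Psi_v(y)=y^{-\beta}F(vy)$ and
$$\mathcal E_{F,a}(v)=\int f\,\big[\Psi_v(f_v)-\Psi_v(f_{v/a})\big].$$

**Proposition 5.2**

*Let $M_\beta<\infty$ and $1\le a\le2$. Let $F\in C^2(0,\infty)$ satisfy $|\beta F|+|DF|+|D^2F|\le\omega$. Then*
$$\int_0^\infty|\mathcal E_{F,a}(v)|\,\frac{dv}v\le CM_\beta .$$

**Proof**

Let $r$ and $r'\in[r/2,r]$ be the radii of $B_v$ and $B_{v/a}$, so that $dv/v=d\cdot dr/r$. Up to a constant factor independent of $v$, the function $\Psi_v$ satisfies the hypotheses of Proposition 4.2. We shall use the following telescoping bound, valid for bounded measurable $\Lambda$ on $(0,R]$ and $0<\eta<R$:
$$\Big|\int_\eta^R\big(\Lambda(2^{-l}r)-\Lambda(r)\big)\frac{dr}r\Big|\le2l\sup|\Lambda| .\tag{7}$$

*Case $\beta<0$.* Jensen's inequality gives $0\le J_s(f)\le M_\beta$ for all $s$. Apply Proposition 4.2 with $g=f$, and (7) with $\Lambda(r)=J_{8r}(f)$. The claim follows because $\sum l2^{-l/2}<\infty$.

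*Case $\beta=0$.* Put $\pi(x)=(1+|x|)^{-d-1}$. For $y\ge0$,
$$(y\ln y)^-\le y\ln(1/\pi(x))+\pi(x).\tag{8}$$
The function $f^{[s]}$ is the density of $X$ minus an independent uniform vector in $[0,s)^d$. So (8), and Jensen's inequality for $y\ln^+y$, give $\int|\chi(f^{[s]})|\le CM_0$ for $s\le C$. The argument of the first case now bounds the integral over $v\le1$.

For $v\ge1$ put $p=\mu(B_v(x))$ and $p'=\mu(B_{v/a}(x))$. The bracket in $\mathcal E_{F,a}(v)$ is $F(p)-F(ap')$. Its modulus is at most $\ln(p/p')+(1-p')$. The logarithm telescopes in $v$, so
$$\int_1^\infty|\mathcal E_{F,a}(v)|\frac{dv}v\le\int\ln\frac1{\mu(B_{1/2}(x))}\,d\mu(x)+E\ln^+\big(C|X_1-X_2|^d\big).$$
The last term is at most $CM_0$. The preceding integral is at most $-\sum_P\mu(P)\ln\mu(P)$, over a grid of cubes whose diameter is the radius of $B_{1/2}$. Applying (8) at the centers of the cubes bounds this sum by $CM_0$.

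*Case $\beta>0$.* Put $b(t)=t^{d\beta}\tau(t)^{1-\beta}$. Then $\int b(t)\,dt/t=M_\beta$. Since $\tau$ is monotone, also $\sum_{j\in\mathbb Z}b(2^jt)\le CM_\beta$ for all $t$.

Let $g_r=f\mathbf 1\{|x|>r/4\}$. We first show that replacing $f$ by $g_r$ throughout $\mathcal E_{F,a}(v)$ changes it by at most $Cb(r/4)$. Note that $|\Psi_v(y)|\le Cy^{-\beta}(1-vy)_+$.

- On $|x|>5r/4$ the two integrands agree.
- Cover $r/4<|x|\le5r/4$ by boundedly many cubes $P$ of diameter $r/2$. On $P$ all the ball averages involved are at least $cr^{-d}\int_Pg_r$. So each integrand contributes at most $Cr^{d\beta}\sum_P(\int_Pg_r)^{1-\beta}\le Cb(r/4)$.
- On $|x|\le r/4$ we have $g_r=0$, and both $vf_v$ and $vf_{v/a}$ are at least $1-\tau(r/4)$. The contribution is at most $Cv^\beta(1-\tau(r/4))^{1-\beta}\tau(r/4)\le Cb(r/4)$.

The functional $-J_s(g)=\int(g^{[s]})^{1-\beta}$ is subadditive in $g$. By Hölder's inequality,
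$$-J_s\big(f\mathbf 1\{t<|x|\le2t\}\big)\le Cb(t)\qquad\text{for }t\ge s/32 .$$
Decomposing $g_r$ into such shells shows that $\Lambda(r):=-J_{8r}(g_r)$ lies in $[0,CM_\beta]$. With Jensen's inequality, this also gives the integrability required in Proposition 4.2. Decomposing $g_{2^{-l}r}-g_r$ into $l$ shells gives
$$\Lambda(2^{-l}r)\le-J_{2^{-l}8r}(g_r)+C\sum_{j=1}^lb(2^{-j-2}r).$$
Proposition 4.2, applied to $g_r$, now yields
$$|\mathcal E_{F,a}(v)|\le Cb(r/4)+C\sum_{l\ge1}2^{-l/2}\Big(\Lambda(r)-\Lambda(2^{-l}r)+C\sum_{j=1}^lb(2^{-j-2}r)\Big).$$
The $l^{th}$ bracket is nonnegative, and by (7) its integral against $dr/r$ is at most $ClM_\beta$. ∎

**Theorem 5.3**

*Let $d,k\ge1$. If $-k<\beta<1$ and $M_\beta<\infty$, then $\sum_{n\ge k+2}|m_n-m_{n-1}|\le CM_\beta$. Consequently, if $0\le\alpha<1$ and $\mathcal M_\alpha<\infty$, then*
$$E\widehat{HK}^{(n)}_\alpha\to HK_\alpha(f)\qquad\text{and}\qquad\sum_{n\ge k+2}\Big|E\widehat{HK}^{(n)}_\alpha-E\widehat{HK}^{(n-1)}_\alpha\Big|\le C(d,k,\alpha)\,\mathcal M_\alpha .$$

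**Proof**

Proposition 3.2 gives the limit, and Proposition 3.1 bounds the terms with $n\le k+4$. For $\eta\ge0$ define
$$\mathcal A_\eta(F)=\int_\eta^\infty\int f\,f_v^{-\beta}F(vf_v)\,dx\,\frac{dv}v .$$
We have $P(V_{1,n}>v\mid X_1=x)=S_n(vf_v(x))$. Integrating this tail gives $\mathcal A_0(W_n)=c_nEV_{1,n}^\beta/\beta$ for $\beta\ne0$. For $\beta=0$ it gives
$$\mathcal A_0(W_n-W_{n-1})=E\ln V_{1,n}-E\ln V_{1,n-1},\qquad \mathcal A_\eta(W_n)=E\ln^+(V_{1,n}/\eta)\quad(\eta>0).$$
Each of these integrands has constant sign, so the integrals converge absolutely by Proposition 3.1. In all cases,
$$m_n-m_{n-1}=\mathcal A_0(W_n-W_{n-1})+\frac{\mathbf 1_{\beta=0}}{n-1}.$$

Fix $n^*\ge k+5$, let $\varepsilon_n=\operatorname{sgn}(m_n-m_{n-1})$, and put
$$L=\sum_{n=k+5}^{n^*}\frac{\varepsilon_nW_n}{n-1+\beta},\qquad K=DL .$$
By (5),
$$\sum_{n=k+5}^{n^*}|m_n-m_{n-1}|=\mathcal A_0(K)+\mathbf 1_{\beta=0}\,L(0+).\tag{9}$$
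By (6), both $L/C$ and $K/C$ satisfy the hypothesis of Proposition 5.2, with $C$ independent of $n^*$ and of the signs.

Since $\int_1^2K(ap)\,da/a=L(2p)-L(p)$, we have
$$K(p)\ln2=\int_1^2\big[K(p)-K(ap)\big]\frac{da}a-\big[L(p)-L(2p)\big].\tag{10}$$
Let $F\in\{K,L\}$ and $\eta>0$. By the first claim of Proposition 5.1, $\mathcal A_\eta(|F(a\,\cdot)|)$ is bounded for $1\le a\le2$. The substitution $v\mapsto v/a$ gives
$$\mathcal A_\eta(F)-\mathcal A_\eta(F(a\,\cdot))=\int_{a\eta}^\infty\mathcal E_{F,a}(v)\frac{dv}v+\int_\eta^{a\eta}\int f\,f_v^{-\beta}F(vf_v)\,dx\,\frac{dv}v .$$
As $\eta\to0$, the last term tends to zero uniformly in $a$ whenever $\mathcal A_0(|F|)<\infty$. The only other case is $\beta=0$, $F=L$, where it tends to $L(0+)\ln a$ by bounded convergence.

Apply $\mathcal A_\eta$ to (10) and let $\eta\to0$. It follows that $\ln2$ times the right side of (9) equals
$$\int_1^2\int_0^\infty\mathcal E_{K,a}(v)\frac{dv}v\frac{da}a-\int_0^\infty\mathcal E_{L,2}(v)\frac{dv}v .$$
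This is at most $CM_\beta$ by Proposition 5.2. Let $n^*\to\infty$, and take $\beta=\pm\alpha$ for the second assertion. ∎

**Remark.** For $\alpha>0$ the theorem also covers the plug-in statistic of [7], $\widehat{GK}^{(n)}_\alpha=\frac1n\sum_i\ln^K_\alpha(nV_{i,n}/k)$. Successive terms of $n^\beta/c_n$ have ratio $1+O(n^{-2})$, so this sequence has bounded variation. Hence, if $\mathcal M_\alpha<\infty$, the sequence $E\widehat{GK}^{(n)}_\alpha$ has bounded variation and tends to
$$\frac1{2\alpha\Gamma(k)}\Big(k^{-\alpha}\Gamma(k+\alpha)\int f^{1-\alpha}-k^\alpha\Gamma(k-\alpha)\int f^{1+\alpha}\Big).$$
This corrects the limit displayed in [7, Theorem 3.3].

## 6 The variance and the variation of the estimator

We use two published facts.

- **Stone's lemma** [4, Lemma 20.6]: when all distances are distinct, a sample point is among the $k$ nearest neighbors of at most $C(d)k$ other points.
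- **The von Bahr–Esseen inequality** [2]: martingale differences $\delta_i$ satisfy $E|\sum\delta_i|^q\le2\sum E|\delta_i|^q$ for $1\le q\le2$.

Throughout this section we assume
$$0\le\alpha<\alpha'<1,\qquad1<q\le2,\qquad q\alpha\le\alpha',\qquad \mathcal K:=1+\mathcal M_{\alpha'}<\infty.\tag{11}$$
Splitting the defining integrals at $f=1$ and at $r=1$ shows that $\mathcal M_\alpha\le C\mathcal K$.

**Proposition 6.1**

*Assume (11) and let $\beta=\pm\alpha$. Then*
$$\big\|\widehat T^{(n)}_\beta-\widehat T^{(n-1)}_\beta\big\|_q\le\frac{C\mathcal K}n\quad(n\ge k+2),\qquad\big\|\widehat T^{(n)}_\beta-m_n\big\|_q\le C\mathcal K\,n^{1/q-1}\quad(n\ge k+1).$$

**Proof**

We have $|\phi_{n,\beta}(v)|^q\le C\big((nv)^{\alpha'}+(nv)^{-\alpha'}\big)$. Proposition 3.1 at $n=k+1$ and Theorem 5.3, both with exponents $\pm\alpha'$, therefore give $E|\phi_{n,\beta}(V_{1,n})|^q\le C\mathcal K$ for all $n$. In particular $\|\widehat T^{(n)}_\beta\|_q\le C\mathcal K$. For $n\ge k+2$ the same moment bound holds for the volume $V'_{1,n}$ defined by the $(k+1)^{th}$ neighbor.

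From $\phi_{n,\beta}-\phi_{n-1,\beta}=(1+\beta\phi_{n-1,\beta})/(n-1)$ we obtain
$$n\big(\widehat T^{(n)}_\beta-\widehat T^{(n-1)}_\beta\big)=\phi_{n,\beta}(V_{n,n})+1-(1-\beta)\widehat T^{(n-1)}_\beta+\Sigma_n,\tag{12}$$
where $\Sigma_n=\sum_{i<n}[\phi_{n,\beta}(V_{i,n})-\phi_{n,\beta}(V_{i,n-1})]\le0$.

The $i^{th}$ term of $\Sigma_n$ vanishes unless $X_n$ is among the $k$ nearest neighbors of $X_i$. On that event $V_{i,n-1}=V'_{i,n}$. By exchangeability, the event has probability $k/(n-1)$ given $V_{i,n}$ and $V'_{i,n}$. Stone's lemma then gives
$$E|\Sigma_n|^q\le C\,E\big|\phi_{n,\beta}(V_{1,n})-\phi_{n,\beta}(V'_{1,n})\big|^q\le C\mathcal K .$$
This proves the first bound.

For the second we may assume $n\ge k+2$. Reveal $X_1,\dots,X_n$ in order. The $i^{th}$ martingale difference of $\widehat T^{(n)}_\beta$ is unchanged if we subtract the estimate computed without $X_i$. By symmetry and the first bound, its $L^q$ norm is at most $C\mathcal K/n$. The von Bahr–Esseen inequality finishes the proof. ∎

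The $\rho$-variation of the sequence of estimates is
$$\mathcal V_\rho=\sup_{m\ge1,\ k<t_0<\dots<t_m}\Big(\sum_{i=1}^m\big|\widehat{HK}^{(t_i)}_\alpha-\widehat{HK}^{(t_{i-1})}_\alpha\big|^\rho\Big)^{1/\rho}.$$
The sequence makes at most $(\mathcal V_\rho/\varepsilon)^\rho$ successive moves of size at least $\varepsilon$.

**Theorem 6.2**

*Assume (11). For every $\rho>1$,*
$$\|\mathcal V_\rho\|_q\le C(d,k,\alpha,\alpha',q,\rho)\,(1+\mathcal M_{\alpha'}),$$
*and $\widehat{HK}^{(n)}_\alpha\to HK_\alpha(f)$ almost surely and in $L^q$. If $2\alpha\le\alpha'$, the variance is at most $C\mathcal K^2/n$. On the other hand, $E\mathcal V_1=\infty$ for every such density.*

**Proof**

Since $\mathcal V_\rho$ is nonincreasing in $\rho$, we may assume $\rho\le q$. For $j\ge1$ put $n_j=k+\lceil j^{q/(q-1)}\rceil$ and
$$Z_j=\widehat{HK}^{(n_j)}_\alpha-H_{n_j},\qquad O_j=\sum_{n_j<n\le n_{j+1}}\big|\widehat{HK}^{(n)}_\alpha-\widehat{HK}^{(n-1)}_\alpha\big| .$$
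Proposition 6.1 gives $\|Z_j\|_q+\|O_j\|_q\le C\mathcal K/j$. On the block $n_j\le n<n_{j+1}$ write
$$\widehat{HK}^{(n)}_\alpha=H_{n_j}+Z_j+\big(\widehat{HK}^{(n)}_\alpha-\widehat{HK}^{(n_j)}_\alpha\big).$$
Consider the last term along any $t_0<\dots<t_m$. Its increments inside block $j$ have total size at most $O_j$. An increment from block $i$ to block $j$ has size at most $O_i+O_j$. Each block is entered and left at most once. Hence
$$\mathcal V_\rho\le\sum_n|H_n-H_{n-1}|+2\Big(\sum_j|Z_j|^\rho\Big)^{1/\rho}+3\Big(\sum_jO_j^\rho\Big)^{1/\rho}.$$
The first term is at most $C\mathcal K$ by Theorem 5.3. By Minkowski's inequality in $L^{q/\rho}$, the others have $L^q$ norm at most $C\mathcal K(\sum j^{-\rho})^{1/\rho}$. This proves the variation bound.

Convergence in $L^q$ and the variance bound follow from Propositions 3.2 and 6.1. A sequence with finite $\rho$-variation is Cauchy, so the convergence is also almost sure.

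Finally, average (12) over $\beta=\pm\alpha$. Since $\Sigma_n\le0$ and $\widehat T^{(n-1)}_\beta\to T_\beta$ in probability,
$$n\big(\widehat{HK}^{(n)}_\alpha-\widehat{HK}^{(n-1)}_\alpha\big)\le\tfrac12(\phi_{n,\alpha}+\phi_{n,-\alpha})(V_{n,n})+C_f+o_P(1).$$
By (2), the first term on the right converges in law to a variable that is unbounded below. So the left side is less than $-1$ with probability bounded away from zero for large $n$. The expected absolute increments are therefore eventually at least $c_f/n$, and $E\mathcal V_1=\infty$. ∎

One consequence is that the randomization of McLeish [14] and Rhee and Glynn [16] applies to these estimates with no knowledge of a rate for the bias.

**Corollary 6.3**

*Assume (11). Put $\Delta_1=\widehat{HK}^{(2k)}_\alpha$ and $\Delta_j=\widehat{HK}^{(2^jk)}_\alpha-\widehat{HK}^{(2^{j-1}k)}_\alpha$ for $j\ge2$. Then $\sum_j\|\Delta_j\|_q\le C\mathcal K$. If $N$ is a finite random sample size with unbounded support, independent of the data, then $\sum_{j:\,2^jk\le N}\Delta_j/P(N\ge2^jk)$ is integrable, with mean exactly $HK_\alpha(f)$.*

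**Proof**

Theorem 5.3 bounds $\sum|E\Delta_j|$, and Proposition 6.1 bounds $\sum\|\Delta_j-E\Delta_j\|_q$ by a geometric series. The second assertion follows from Fubini's theorem. ∎

## 7 The optimality of Theorem 5.3

For $\alpha>0$, the condition $M_{-\alpha}<\infty$ is needed for the entropy to be finite. The tail condition is necessary for $\alpha=0$. For $\alpha>0$, it cannot be weakened in terms of the masses of the shells $A_j$ of Section 3.

**Proposition 7.1**

*(a) If $\alpha=0$, $\int f|\ln f|<\infty$ and $E\ln^+|X|=\infty$, then $H_n=\infty$ for all $n$.*

*(b) Let $0<\alpha<1$ and $M_\alpha=\infty$. Let $\tilde f$ be the bounded density that is constant on each $A_j$ and gives it mass $\mu(A_j)$. For samples from $\tilde f$, $H_n\to\infty$.*

**Proof**

(a) We follow the argument of [8] for $k=1$. With positive probability, independently of $X_1$, the points $X_2,\dots,X_n$ lie in a fixed ball. Hence $E\ln^+V_{1,n}=\infty$. On the other hand, $E\ln^-V_{1,n}<\infty$ by (1) and (3).

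(b) Since $\tau(2^j)^{1-\alpha}\le\sum_{i>j}\mu(A_i)^{1-\alpha}$,
$$M_\alpha\le C+C\sum_i2^{id\alpha}\mu(A_i)^{1-\alpha}\le C+C\int\tilde f^{1-\alpha}.$$
So the last integral is infinite. By (2) and Fatou's lemma, $E\widehat T^{(n)}_\alpha\to\infty$, while $E\widehat T^{(n)}_{-\alpha}$ converges by Proposition 3.2. ∎

The conclusion of Theorem 5.3 cannot be improved by inserting growing weights. Arbitrarily slow convergence is known for discrete entropy [1].

**Proposition 7.2**

*Let $0\le\alpha<1$ and $0<w_n\uparrow\infty$. There is a density on $[0,1]^d$, with $\frac12\le f\le\frac32$, such that $\sup_nw_n|H_n-HK_\alpha(f)|=\infty$. In particular, $\sum_nw_n|H_n-H_{n-1}|=\infty$.*

**Proof**

The set $\mathcal F$ of densities on $[0,1]^d$ with $\frac12\le f\le\frac32$ is compact in the weak-* topology of $L^\infty$. The function $\widehat{HK}^{(n)}_\alpha$ belongs to $L^1([0,1]^{dn})$. Approximating it by finite sums of products shows that $f\mapsto H_n(f)$ is continuous on $\mathcal F$.

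Suppose the supremum is finite for every $f\in\mathcal F$. Then the closed sets
$$\{f:|H_n(f)-H_m(f)|\le j/w_n\ \text{ for all }m\ge n>k\},\qquad j\ge1,$$
cover $\mathcal F$. By Baire's theorem, one of them contains a nonempty open set. On that set $H_n$ converges uniformly, so $HK_\alpha$ is continuous there.

Mixing with the uniform density, we find $f$ in this open set with $\frac12+\delta\le f\le\frac32-\delta$ for some $\delta>0$. The densities $g_j=f+\delta\operatorname{sgn}\sin(2\pi jx_1)$ converge to $f$ in $\mathcal F$. Strong concavity of $-y\ln^K_\alpha y$ on $[\frac12,\frac32]$ gives $\limsup_jHK_\alpha(g_j)\le HK_\alpha(f)-c\delta^2$, a contradiction.

The last assertion follows from $w_n|H_n-HK_\alpha(f)|\le\sum_{m>n}w_m|H_m-H_{m-1}|$. ∎

## 8 Conclusions

When $\mathcal M_\alpha<\infty$, the bias of the nearest neighbor estimator of Kaniadakis entropy may vanish arbitrarily slowly, yet its total variation is at most $C\mathcal M_\alpha$. This includes the Kozachenko–Leonenko case $\alpha=0$. The analogous bound holds for Tsallis entropy of every order $1-\beta\in(0,k+1)$ when $M_\beta<\infty$. When $\mathcal M_{\alpha'}<\infty$ for some $\alpha'\in(\alpha,1)$, the estimates have integrable $\rho$-variation for every $\rho>1$ and not for $\rho=1$. We have not determined whether their $\rho$-variation is almost surely finite under $\mathcal M_\alpha<\infty$ alone.
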